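# A dichotomy for parameter learning in constraint-based probabilistic models

Claude

*Autonomous unpublished manuscript*

**Abstract** A constraint-based probabilistic model (CBPM) is a product distribution conditioned on a knowledge base *KB*. Likelihood-based learning computes the probability of *KB*, which is often intractable. We determine when learning from samples can avoid this obstacle. For every finite constraint language over every finite domain, we prove that parameters are learnable in polynomial time if the language is weakly log-modular or satisfies a monotonicity condition that we call unateness. In all other cases a learner yields an approximation scheme for #BIS, the problem of counting independent sets in bipartite graphs. For Boolean languages we obtain an exact trichotomy, in which learning is equivalent to approximate inference unless the language is unate. Its NP-hard case needs neither hidden atoms nor shared parameters. Finally we show that hidden atoms remove the unate exception.

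**Keywords** Probabilistic model · Constraint · Parameter learning · Dichotomy

## 1 Introduction

Consider a knowledge base *KB* and i.i.d. data drawn from a product distribution conditioned on it. Such distributions were introduced as *CBPMs (constraint-based probabilistic models)* by Sato et al. (2011), who showed that they cover both generative and log-linear models. There are two ways to learn their parameters. *Global* methods, such as the EMC algorithm of Sato et al., follow the likelihood and need the probability $P(KB)$. *Local* methods, such as pseudo-likelihood (Besag 1975), avoid it, but hard constraints can leave them with too little information.

Sato et al. left open both the infeasibility of computing $P(KB)$ and the computational complexity of CBPMs. Hardness of $P(KB)$ does not settle the complexity of learning, because a learner receives samples that it might be unable to generate itself. For the same reason a hardness proof is delicate: the reduction has to supply those samples.

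In this paper we classify parameter learning by the types of constraint allowed in *KB*, as Schaefer (1978) classified satisfiability. A small example shows what decides the answer. Take atoms $A_1,\dots,A_m$ with common odds $f$, fair atoms $C_1,\dots,C_k$, and all clauses $\neg A_i\vee\neg C_j$. The models with every $C_j$ false have weight

$$\frac{(1+f)^m}{2^k-1}$$

relative to the others. If they never occur in the data, we learn only that $f$ is small enough, and a tiny estimate is safe. Now suppose a second unseen region of *KB* grows when $f$ decreases. The learner must keep both regions negligible, and so it must compare their sizes. The data do not depend on those sizes and are easy to generate. We will turn this comparison into an algorithm for approximate counting.

Section 2 states the classification and Sect. 3 gives the learning algorithms. Section 4 derives counting from learning. Section 5 sharpens the result for Boolean atoms and treats hidden atoms. Related work is discussed in Sect. 6, and Sect. 7 concludes.

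## 2 CBPMs over a constraint language

### 2.1 The learning problem

Fix a finite domain $D$ and a finite set $\Gamma$ of relations on $D$. A *knowledge base over* $\Gamma$ has variables $v=1,\dots,n$, a *list* $L_v\subseteq D$ of permitted values for each, and constraints $R(v_1,\dots,v_k)$ with $R\in\Gamma$. Its *models* are the satisfying assignments. When $D=\{0,1\}$, variables are ground atoms and lists are unit clauses.

As in (Sato et al. 2011, Sect. 4.2), the variables are partitioned into *classes* that share parameters. Class $s$ has weights $\lambda_s:D\to(0,\infty)$, and a model $x$ has probability

$$P_\lambda(x\mid KB)=Z^{-1}\prod_v\lambda_{s(v)}(x_v).$$

If each $\lambda_s$ sums to one, then $Z=P(KB)$. Weights are *$B$-bounded* if $\lambda_s(a)/\lambda_s(b)\le B$ for all $s,a,b$. Distance between distributions means total variation distance.

We call $\Gamma$ *learnable* if a randomized algorithm does the following. It receives a consistent *KB*, its classes, $B$, $\varepsilon$, and independent samples from $P_\lambda(\cdot\mid KB)$ for unknown $B$-bounded $\lambda$. In time polynomial in $|KB|$, $B$ and $1/\varepsilon$, it outputs positive rational weights $\hat\lambda$ for the classes. With probability at least $1-\varepsilon$, the *hypothesis* $P_{\hat\lambda}(\cdot\mid KB)$ is within $\varepsilon$ of the true distribution. The output need not be $B$-bounded or close to $\lambda$, so identifiability plays no role.

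We say that $\Gamma$ has *tractable inference* if, for given $B$-bounded weights with $B$ in unary, $Z$ has an FPRAS (fully polynomial randomized approximation scheme). #BIS is conjectured to have no FPRAS and is the standard intermediate problem of approximate counting (Dyer et al. 2004).

A class is *calibrated* if it contains an extra variable with list $D$ that occurs in no constraint. The marginal of this variable forces a successful learner to recover the normalized weights of the class within factors $1\pm\varepsilon B|D|$, where $B$ need only bound that class. Throughout, real numbers are computed to polynomially many bits. A learner run on invalid data is stopped at its time bound, with an arbitrary output.

### 2.2 The classification

Fix a position of a relation $R\in\Gamma$. Let $\mathrm{ext}(a)$ be the set of tuples on the other positions that complete the value $a$ to a tuple of $R$. Write $b\rhd a$ if, at some position of some relation,

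$$\mathrm{ext}(a)\ne\emptyset\quad\text{and}\quad\mathrm{ext}(b)\not\subseteq\mathrm{ext}(a).$$

Thus $b$ cannot always be replaced by $a$. We call $\Gamma$ *unate* if there is a value $\star$ such that either $b=\star$ whenever $b\rhd a$, or $a=\star$ whenever $b\rhd a$. In the Boolean case this says that, apart from unit clauses, all relations are conjunctions of negative clauses or all are conjunctions of positive clauses.

A *gadget* is a knowledge base over $\Gamma$ with distinguished variables called *terminals*, and fixed positive rational weights on its other variables. Its *function* maps an assignment of the terminals to the total weight of its satisfying extensions. A pair $\{a,b\}$ is *coupled* if some gadget with two terminals, both with list $\{a,b\}$, has a nonsingular $2\times2$ matrix with at least three nonzero entries. We call $\Gamma$ *weakly log-modular* if no pair is coupled. This is the condition of Chen et al. (2015), applied to $\Gamma$ together with all unary weight functions.

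**Theorem 1** *Let $\Gamma$ be a finite constraint language over a finite domain. If $\Gamma$ is unate or weakly log-modular, it is learnable. Otherwise it is not learnable unless #BIS has an FPRAS.*

A Boolean language is of *product type* if its relations are conjunctions of unit clauses, equalities and disequalities. It is *implicative* if they are conjunctions of unit clauses and implications $A\Rightarrow A'$ between atoms.

**Theorem 2** *Let $D=\{0,1\}$.*

1. *If $\Gamma$ is unate or of product type, it is learnable.*
2. *Otherwise, if $\Gamma$ is implicative, it is learnable if and only if #BIS has an FPRAS.*
3. *In every other case, $\Gamma$ is learnable if and only if* NP = RP. *Hardness holds even when every class is a single atom and $B,\varepsilon$ are suitable constants.*

*In particular, a non-unate Boolean language is learnable if and only if it has tractable inference.*

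For example, 2-CNF, definite clauses $A\wedge A'\Rightarrow A''$ and ternary parity constraints fall under case 3. Negative clauses fall under case 1, although approximating their $P(KB)$ includes the NP-hard problem of approximately counting independent sets.

## 3 Learnable languages

### 3.1 Learning by inference

The first algorithm is the standard likelihood method.

**Proposition 1** *A language with tractable inference is learnable. Weakly log-modular languages have tractable inference.*

*Proof* Put $h_{s,a}=\ln\lambda_s(a)$. The Kullback-Leibler divergence of the true distribution from the one with parameters $h$ is convex in $h$ and vanishes somewhere in the box $0\le h_{s,a}\le\ln B$. Its partial derivative in $h_{s,a}$ is the difference between the two expected numbers of variables of class $s$ with value $a$. We estimate the true expectation from samples, and the other from ratios of partition functions with one list restricted. Both estimates can have any inverse polynomial accuracy. Projected gradient descent therefore reaches divergence $\varepsilon^2$ in polynomial time, and Pinsker's inequality applies.

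Chen et al. (2015) prove that, for a weakly log-modular language and any fixed finite set of nonnegative rational unary functions, partition functions are exactly computable in polynomial time. Unary factors $2^{\pm1}$ and $3^{\pm1}$ suffice for us. Indeed, since $\ln3/\ln2$ has finite irrationality measure (Baker 1975), each weight in $[1,B]$ is within a factor $1+\eta$ of some $2^i3^j$ with $|i|,|j|$ polynomial in $B$ and $1/\eta$. □

### 3.2 Learning without inference

For unate languages we estimate what is visible locally and push everything else in the safe direction.

**Proposition 2** *Every unate language is learnable.*

*Proof* Remove from $L_v$ every value that has empty $\mathrm{ext}$ at some position occupied by $v$. In the first alternative in the definition of unateness, put $U_v=L_v\cap\{\star\}$. In the second, put $U_v=L_v\setminus\{\star\}$. If this set is empty, put $U_v=L_v$ instead. In any model, $x_v$ can be changed to any value in $U_v$. If $x_v\notin U_v$, it can be changed to any value in $L_v$.

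Let $\eta=\varepsilon/(6n|D|)$. Put $A_v=L_v$ if the empirical frequency of $x_v\notin U_v$ exceeds $\eta$, and $A_v=U_v$ otherwise. With polynomially many samples, we may assume that the true probability is at least $\eta/2$ in the first case and at most $2\eta$ in the second.

Consider the event that $x_v\in A_v$ and the other variables allow every value of $A_v$. It has probability at least $\eta/2$. Given this event, the law of $x_v$ is proportional to $\lambda_{s(v)}$ on $A_v$. Fresh samples thus estimate $h_{s(v),a}-h_{s(v),b}$ within $\eta$ for all $v$ and $a,b\in A_v$, where $h$ denotes the true log-weights, normalized to lie in $[0,\ln B]$. By linear programming, find $\hat h$ in the same box that agrees with all these estimates within $\eta$.

For each class $s$, join two values if they lie in a common $A_v$ with $s(v)=s$. The error $e=\hat h-h$ varies by at most $2|D|\eta$ on a connected component. On every component not containing $\star$, shift $\hat h$ by $-2\ln B$ in the first alternative and by $2\ln B$ in the second. Output the resulting weights, and let $e$ now denote their error.

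Choose $u_v\in U_v$. For all $a\in L_v$,

$$e_{s(v),a}-e_{s(v),u_v}\le 2|D|\eta .$$

If $a$ and $u_v$ are in one component, this holds in absolute value. Otherwise $a\notin U_v$, one of the two values is $\star$, and the shift makes the difference nonpositive.

The hypothesis is proportional to $P_\lambda(x\mid KB)\exp W(x)$, where $W(x)=\sum_v(e_{s(v),x_v}-e_{s(v),u_v})$. Put $\kappa=2n|D|\eta$. Then $W\le\kappa$ on all models, and $W\ge-\kappa$ when every $x_v$ lies in $A_v$. The latter event has probability at least $1-2n\eta$, and on it the hypothesis is at least $\exp(-2\kappa)$ times the true distribution. The distance is at most $2\kappa+2n\eta\le\varepsilon$. □

## 4 Counting by learning

### 4.1 Gadgets

We say that $\Gamma$ *implements* a relation $S$ if some gadget function attains its positive maximum exactly on $S$. We scale the maximum to one. Taking $N$ copies of the gadget on the same terminals raises the other values to the $N$-th power.

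A pair $\{a,b\}$ is *rigid* if $a\rhd b$ and $b\rhd a$. An ordered pair $(a,b)$ is *usable* if, for some $c\ne d$, the language implements

$$\{(a,c),(b,c),(b,d)\}. \tag{1}$$

Reading $a$ and $d$ as "occupied", (1) is the constraint on an edge in the bipartite independent set problem.

**Lemma 1** *If $b\rhd a$, then for some $c\neq d$ there is a gadget whose function is the indicator of (1) or of $\{(a,c),(b,d)\}$. If $\{a,b\}$ is not rigid, the former holds.*

*Proof* At a position witnessing $b\rhd a$, choose $p\in\mathrm{ext}(a)$ and $q\in\mathrm{ext}(b)\setminus\mathrm{ext}(a)$ at minimum Hamming distance. Restrict this position to $\{a,b\}$ and every other position $j$ to $\{p_j,q_j\}$. By minimality, $p$ and $q$ are the only remaining tuples of $\mathrm{ext}(a)\cup\mathrm{ext}(b)$. Use a position with $p_j\ne q_j$ as the second terminal, with $c=p_j$ and $d=q_j$. If the pair is not rigid, then $p\in\mathrm{ext}(b)$. □

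**Lemma 2** *Let $\{a,b\}$ be rigid. Every positive rational unary function on it is proportional to a gadget function, and $\Gamma$ implements equality on it. If the pair is also coupled, $\Gamma$ implements $(x=a)\Rightarrow(y=a)$ on it.*

*Proof* Sum out the second terminal in Lemma 1, with weight $1$ on $c$ and $w$ on $d$. The ratio of the values at $b$ and $a$ is $w$ or $1+w$, so it can be any rational greater than one. Exchanging $a$ and $b$ gives the ratios below one.

Suppose a matrix $F$ witnesses coupling. Two copies of its gadget sharing the second terminal give $FF^{\mathsf T}$, which has positive entries and positive determinant. Scale its rows and columns by unary gadgets so that the entries $(a,a),(b,a),(b,b)$ equal one. The entry $(a,b)$ is then less than one, which gives the implication. Two opposite implications give equality.

If the pair is not coupled, the matrix $F$ from Lemma 1 cannot be that of (1), since $FF^{\mathsf T}$ would witness coupling. So $FF^{\mathsf T}$ is the identity, which again gives equality. □

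It follows that *every coupled pair is usable in some order*. For rigid pairs this is Lemma 2. For the others it follows from Lemma 1, because if neither $a\rhd b$ nor $b\rhd a$ held, two nonzero rows indexed by $a,b$ in any gadget matrix would be equal.

**Lemma 3** *If $\Gamma$ is learnable and implements every relation of a finite language $\Gamma'$, then $\Gamma'$ is learnable.*

*Proof* Let $\gamma<1$ bound the non-maximal values of the gadgets. Given $KB'$ over $\Gamma'$ with $n$ variables, replace each constraint by $N$ copies of its gadget. Put each internal variable in its own calibrated class, with the gadget's weights as true weights.

Let $E$ be the event that the original variables satisfy $KB'$. Its complement has probability at most $\gamma^N(B|D|)^n$. Given $E$, the original variables have law $P_\lambda(\cdot\mid KB')$. Given their values, the gadget copies are independent and of constant size. We can therefore extend our samples to samples of the new distribution conditioned on $E$.

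Run the learner with accuracy $\varepsilon/(Cn')$, where $n'$ is the new number of variables and $C$ is a large constant. Its sample size is polynomial in $N$ and the original parameters. So for a suitable polynomial $N$, conditioning on $E$ changes the law of the entire sample by at most $\varepsilon/10$.

Suppose the learner succeeds. By calibration, replacing the learned internal weights by the true ones moves its hypothesis by at most $\varepsilon/10$. The result is within $\varepsilon/3$ of the true distribution conditioned on $E$. Conditioning it on $E$ therefore moves it by at most $\varepsilon/3$. Its marginal on the original variables is then $P_{\hat\lambda}(\cdot\mid KB')$. □

### 4.2 Balancing two unseen regions

Let $\ell(G)$ be the base-two logarithm of the number of independent sets of a graph $G$. We show that a learner can split an upper bound on $\ell(G_0)+\ell(G_1)$ into upper bounds on the two terms.

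**Lemma 4** *Suppose $\Gamma$ is learnable and neither unate nor weakly log-modular. There is a randomized algorithm, polynomial in $n$ and the integer $1/\eta$, with the following property. Given bipartite graphs $G_0,G_1$ with at most $n$ vertices and a multiple $t\in[0,2n+3]$ of $\eta$, it outputs a number $\alpha$. If $t\ge\ell(G_0)+\ell(G_1)+2\eta$, then with probability at least $0.9$,*

$$\ell(G_0)-\eta\le\alpha\le t-\ell(G_1)+\eta. \tag{2}$$

*Proof* By Lemma 3 we may use implemented relations as constraints. Our knowledge base consists of a *link* and two *traps*, on disjoint sets of variables. For $j=0,1$, trap $j$ uses a usable pair $(a_j,b_j)$ and a class $s_j$. Write

$$h_j=\log_2\frac{\lambda_{s_j}(a_j)}{\lambda_{s_j}(b_j)}.$$

*The link.* We construct a knowledge base of constant size with two properties.

- For every $h\in[-1,1]$, some $2$-bounded weights with $h_0=h$ and $h_1=-h$ make it uniform on its models.
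- Any weights that make it $\varepsilon$-close to uniform, for small $\varepsilon$, satisfy $|h_0+h_1|=O(\varepsilon)$.

Suppose first that no pair is rigid. A bipartite graph without two disjoint edges is a star, so non-unateness gives $b_0\rhd a_0$ and $b_1\rhd a_1$ with $a_0\ne a_1$ and $b_0\ne b_1$. Both pairs are usable by Lemma 1. Take $s_0=s_1$. The link consists of two unconstrained variables of this class, with the disjoint lists $\{a_0,b_1\}$ and $\{a_1,b_0\}$. For the first property, put weight $2^h$ on the first list and $1$ elsewhere. For the second, note that $2^{h_0+h_1}$ is the product of $\lambda(a_0)/\lambda(b_1)$ and $\lambda(a_1)/\lambda(b_0)$.

Suppose instead that $\{p,p'\}$ is rigid. Some pair is coupled, so there is a usable pair $(a,b)$, which we use in both traps. Name $p,p'$ so that $p\ne b$ and $p'\ne a$. Take distinct classes $s_0,s_1$. Give each two unconstrained variables with lists $\{a,p\}$ and $\{b,p'\}$. Add one more variable from each class, and constrain these two to be equal on $\{p,p'\}$ by Lemma 2. Weights $2^h$ and $2^{-h}$ on $\{a,p\}$ in the respective classes, and $1$ elsewhere, give the first property. For the second, $h_0+h_1$ is a signed sum of the log-odds of the five components.

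*The traps.* Let $q\ge3/\eta$ be a multiple of $1/\eta$, to be chosen, and put $m=(2q(n+1))^2$. For trap $j$, take $q$ disjoint copies of $G_j$ and let $r_j$ be their total number of right vertices. Add $m$ left vertices, called *probes*. Then add $k_j=m+jqt-r_j$ right vertices, called *guards*, adjacent to every left vertex. Impose (1), for the pair $(a_j,b_j)$, on every edge. The probes belong to class $s_j$. All other vertices belong to one calibrated class whose true weights are uniform.

A model of the trap is *visible* if some guard is occupied, and *unseen* otherwise. In a visible model all left vertices are unoccupied. Up to a common factor, the total visible weight is $(2^{k_j}-1)2^{r_j}$ and the total unseen weight is $2^{q\ell(G_j)}(1+2^{h_j})^m$. Since $0\le\log_2\frac{1+2^h}{2}-\frac h2\le h^2$ for all real $h$,

$$\log_2\frac{\text{unseen weight}}{\text{visible weight}}
=q\bigl(\ell(G_j)-jt\bigr)+\frac{mh_j}{2}+\xi_j,\qquad 0\le\xi_j\le1+mh_j^2. \tag{3}$$

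*The data.* We give the learner uniform models of the link, uniform visible models of the traps and uniform values of the calibrating variable. All are easy to generate.

Suppose $t\ge\ell(G_0)+\ell(G_1)+2\eta$. The choice $h_1=-h_0=2q(\ell(G_0)+\eta)/m$ has $mh_j^2\le1$ and makes (3) at most $2-q\eta$ in both traps. So each of our samples is within $2^{3-q\eta}$ of a sample from a legitimate CBPM. Run the learner with $B=2$ and $\varepsilon=c/m$ for a small constant $c$. It reads polynomially many samples in $qn$. For a suitable $q$ polynomial in $n/\eta$, it therefore succeeds on our data with probability at least $0.9$.

*The output.* In a successful hypothesis, each unseen region has probability at most $1/2$. There are $O(m)$ variables, so calibration errors change (3) by at most one. The link gives $|\hat h_0+\hat h_1|\le2/m$. Using $\xi_j\ge0$, we obtain

$$q\bigl(\ell(G_j)-jt\bigr)+m\hat h_j/2\le1\qquad(j=0,1).$$

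Hence $\alpha=-m\hat h_0/(2q)$ lies between $\ell(G_0)-1/q$ and $t-\ell(G_1)+2/q$. □

### 4.3 From balancing to counting

Lemma 4 gives accurate estimates only when $t$ is nearly tight, and we cannot recognize that value of $t$. Nevertheless, the answers for different $t$ can be arranged in a chain, which lets us follow a single branch of a self-reduction.

**Lemma 5** *An algorithm as in Lemma 4 yields an FPRAS for #BIS.*

*Proof* Since (2) is an interval, taking medians makes the failure probability exponentially small. We may assume that all valid calls succeed.

It suffices to distinguish $\ell(G)\le c$ ("low") from $\ell(G)\ge c+g$ ("high") in time polynomial in $1/g$ and the number $n$ of vertices. Trying all multiples $c$ of $g$ in $[0,n]$ then determines $\ell(G)$ within $2g$. Fix $\eta=1/\lceil32n/g\rceil$.

Choose a vertex. Let $G_0$ be $G$ without it, and $G_1$ be $G$ without it and its neighbors. Then

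$$\ell(G)=\Lambda\bigl(\ell(G_0),\ell(G_1)\bigr),\qquad\Lambda(y_0,y_1)=\log_2(2^{y_0}+2^{y_1}).$$

The function $\Lambda$ is increasing and $1$-Lipschitz in the maximum norm.

Call the algorithm for every permitted $t$, obtaining $\alpha_t$. Let $Y^t$ be the coordinatewise minimum of the points $(\alpha_{t'},t'-\alpha_{t'})$ over $t'\ge t$. These minima form a chain in the coordinatewise order. Let $t^*$ be the least multiple of $\eta$ that is at least $\ell(G_0)+\ell(G_1)+2\eta$. Applying (2) to all $t'\ge t^*$ for the lower bound, and to $t^*$ for the upper bound, gives

$$\ell(G_j)-\eta\le Y^{t^*}_j\le\ell(G_j)+4\eta\qquad(j=0,1). \tag{4}$$

Let $Y^-$ be the largest point of the chain with $\Lambda\le c+4\eta$, and $Y^+$ the smallest with $\Lambda\ge c+g-4\eta$. By (4), a low instance has $Y^{t^*}\le Y^-$ and a high instance has $Y^{t^*}\ge Y^+$. So we answer "high" if $Y^-$ does not exist and "low" if $Y^+$ does not exist.

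Otherwise some coordinate $j$ has $Y^+_j-Y^-_j\ge g-8\eta$. Put $c'=Y^-_j+4\eta$. By (4),

$$\text{low}\ \Rightarrow\ \ell(G_j)\le c',\qquad\text{high}\ \Rightarrow\ \ell(G_j)\ge c'+g-16\eta .$$

We have reduced the question to one question about a smaller graph, losing $16\eta$ of the gap. After at most $n$ steps, all with the same $\eta$, the graph has no vertices and at least half the original gap remains. The answer is then immediate. □

*Proof of Theorem 1* Combine Propositions 1 and 2 with Lemmas 4 and 5. □

## 5 Boolean knowledge bases

From now on $D=\{0,1\}$. A language is non-unate exactly when $\{0,1\}$ is rigid.

### 5.1 Complete data

**Lemma 6** *A Boolean language is weakly log-modular if and only if it is of product type. If it is not unate, not of product type and not implicative, it implements the relation $x+y+z=1$.*

*Proof* For product type, every two-terminal gadget matrix is singular, diagonal or antidiagonal. Conversely, suppose $\{0,1\}$ is not coupled and take a nonempty $R\in\Gamma$. Discard its constant positions, and keep one from each group of positions that are always equal or opposite. Let $Q$ be the generating polynomial of the remaining relation. Take two remaining positions $i,j$ as terminals, with any positive rational weights on the others. The matrix has at least three nonzero entries, so it is singular. This says $\partial_i\partial_j\ln Q=0$. Thus $Q$ is a product of univariate polynomials, and the remaining relation is a full cube.

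For the second claim, recall that the relations closed under coordinatewise $\wedge$ and $\vee$ are exactly the implicative ones. By symmetry, suppose $p,q\in R$ and $p\wedge q\notin R$, with $p,q$ at minimum distance. Fix the positions where they agree. Any other remaining tuple $r$ has $r\wedge p\in R$ by minimality. Since $(r\wedge p)\wedge q=p\wedge q$, minimality also gives $r\wedge p=p$. Likewise $r\ge q$, so $r=p\vee q$.

Two positions where $p,q$ differ in opposite directions therefore give a matrix of determinant $-1$. Multiplying it by the matrix $FF^{\mathsf T}$ of Lemma 2 gives a positive matrix with negative determinant. Unary gadgets rescale this to $\gamma^{xy}$ with $\gamma<1$. For a large constant $k$, the function $2^{x+y+z-1}\gamma^{k(xy+yz+zx)}$ implements $x+y+z=1$. □

Without shared parameters we cannot calibrate. The learner can then change the weights inside gadgets and penalize any local pattern absent from the data. We respond by making the unseen models locally indistinguishable from the visible ones.

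**Proposition 3** *Suppose $\Gamma$ implements $x+y+z=1$. There are constants $B,\varepsilon$ such that a polynomial-time learner for these constants and singleton classes implies* NP = RP.

*Proof* We give a randomized procedure that, given two 3-CNFs $\varphi,\psi$ of which exactly one is satisfiable, identifies that one. This suffices (Selman 1979). Apply the amplified procedure to the two restrictions of a formula on one variable, keep the selected restriction, and repeat. A satisfiable formula stays satisfiable, so we obtain a satisfying assignment.

*The encoding.* Write $\varphi,\psi$ over a common vector $w$ of variables, including six that occur in neither. With new atoms $u,v$, let $\Psi$ consist of the conditions

$$u=v\Rightarrow w_i=0,\qquad u\wedge\neg v\Rightarrow C\ \ (C\in\varphi),\qquad\neg u\wedge v\Rightarrow C\ \ (C\in\psi).$$

Represent $w$ as $w'\oplus w''$. Each condition becomes a Boolean function $f(\alpha,\beta)$. Here $\alpha$ consists of $u$ and at most three bits of $w'$, and $\beta\in\{0,1\}^k$ consists of $v$ and the corresponding bits of $w''$.

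We check $f$ by the private-message protocol of Feige et al. (1994). For each condition introduce fresh atoms forming vectors $\sigma,j\in\{0,1\}^k$, tables $\rho,\tau:\{0,1\}^k\to\{0,1\}$ and a bit $e$. Impose three constraints:

$$\begin{aligned}
&\text{(A)}\quad\tau(i)=f(\alpha,i\oplus\sigma)\oplus\rho(i)\ \text{ for all }i,\\
&\text{(B)}\quad j=\beta\oplus\sigma\ \text{ and }\ e=\rho(j),\\
&\text{(C)}\quad\tau(j)\oplus e=1.
\end{aligned}$$

Given (A) and (B), constraint (C) says $f(\alpha,\beta)=1$. Finally add $m$ copies of $u$ and $m$ copies of $v$, each constrained to equal its original. Call the resulting system $\Phi$.

Every solution of $\Psi$ has the same number $M$ of *encodings* as a model of $\Phi$, obtained by freely choosing $w'$ and all $\sigma,\rho$. Consider a uniformly random encoding of a fixed solution. The joint law of the atoms in a constraint (A) depends only on $u$, and that in a constraint (B) only on $v$. In (C), $\tau$ and $j$ are independent and uniform and they determine $e$, so the law does not depend on the solution at all. Also, the atoms of each constraint depend on at most $3+4+16=23$ free bits.

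*The knowledge base.* Each constraint of $\Phi$ can be expressed by constraints $x+y+z=1$ with uniquely determined private atoms. To see this, introduce an indicator for each permitted tuple and require exactly one to be true. For each atom $x$ of the constraint, require exactly one among $x$ and the indicators of tuples with $x=0$ to be true. Short exactly-one constraints are padded with false atoms. Long ones are shortened by replacing $y_1,y_2$ with $s'$, where $y_1+y_2+s=1$ and $s+s'=1$. Now replace each ternary constraint by $N$ copies of its $\Gamma$-gadget.

*The data.* Sample uniformly from the $2M$ encodings with $u=v$, and extend the sample through the gadgets. If $\psi$ is unsatisfiable, give each copy of $u$ odds $1/2$ and each copy of $v$ odds $2$. Give the gadgets their prescribed weights and all other atoms odds one. The cases $u=v=0$ and $u=v=1$ have equal weight, and the case $u=1,v=0$ has relative weight at most $2^{|w|-m}$. If $\varphi$ is unsatisfiable, exchange the two odds.

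Take $m$ to be a large multiple of the input length, and $N$ a large multiple of the number of atoms before the last replacement. Violations of the ternary constraints then also have exponentially small probability. So in either case our samples are exponentially close to those of a legitimate CBPM with constant $B$. Run the learner with $\varepsilon=9^{-25}$.

*The output.* Let $\hat P$ be the marginal of a successful hypothesis on the atoms of $\Phi$. For a model $x$ of $\Phi$, put $H(x)=\ln(2M\hat P(x))$. Different constraints of $\Phi$ have disjoint private atoms. Hence $H$ is a constant plus one term for each constraint, depending only on that constraint's atoms and computable from $\hat\lambda$.

The mean of $H$ over the encodings of a solution $(u,v,w)$ therefore has the form $a(u)+b(v)$. We can compute $\Delta=a(1)-a(0)$ from the terms for (A) and for the copies of $u$.

The distribution $\hat P$ is within $2\varepsilon$ of uniform on the $2M$ encodings with $u=v$. So for each of the two solutions with $u=v$, we have $|H|\le1$ on all but a $16\varepsilon$ fraction of its encodings. As a function of the free bits, $H$ is a polynomial of degree at most $23$. A nonzero polynomial of degree at most $d$ in uniform bits satisfies

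$$\Pr\bigl(|H|>\tfrac12\|H\|_2\bigr)\ge 9^{1-d}/16,$$

by the Bonami and Paley-Zygmund inequalities (O'Donnell 2014, Chap. 9). Since $16\varepsilon<9^{-22}/16$, we get $\|H\|_2\le2$. Thus $a(0)+b(0)\ge-2$ and $a(1)+b(1)\ge-2$.

If $\varphi$ is satisfiable, $\Psi$ has at least $64$ solutions with $(u,v)=(1,0)$. By Jensen's inequality, $\hat P$ gives their encodings total mass at least $32\exp(\Delta-2)$. This is at most one, so $\Delta<-1$. Symmetrically, if $\psi$ is satisfiable then $\Delta>1$. The sign of $\Delta$ identifies the satisfiable formula. □

*Proof of Theorem 2* Case 1 and hardness in case 2 follow from Theorem 1 and Lemma 6. Hardness in case 3 follows from Lemma 6 and Proposition 3.

An FPRAS for #BIS gives one for ferromagnetic Ising models with arbitrary local fields (Goldberg and Jerrum 2007). Replacing each implication and unit clause of a consistent *KB* by an exponentially small weight for its violation produces such a model. So inference is then tractable for implicative languages. If NP = RP, inference is tractable for every language, since approximate counting is possible with an NP oracle (Stockmeyer 1985). Proposition 1 gives both converses and the last assertion. □

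### 5.2 Hidden atoms

The EMC algorithm also handles incomplete data. Suppose now that the input designates some atoms as observed, and that the samples and the accuracy requirement refer to their marginal distribution.

**Theorem 3** *With hidden atoms, a Boolean language is learnable if it is of product type. Otherwise it is not learnable unless* NP = RP.

*Proof* A knowledge base of product type splits into independent groups of atoms, each with at most two models. Delete the groups with no observed atom. In the others, the observations determine the hidden atoms, and Proposition 1 applies.

Otherwise $\{0,1\}$ is coupled. By Lemmas 1 and 2, after exchanging $0$ and $1$ if necessary, we have either an exact gadget for $\neg x\vee\neg y$, or an implication gadget whose violating entry $\gamma$ is an arbitrarily small constant.

We reduce from positive 1-in-3-SAT. For each of its variables $i$, introduce two classes with odds $f_i,f_i'$. The knowledge base consists of components of constant size, each with one observed atom $z$ of odds one. This weight and the gadget weights are calibrated by further observed atoms.

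With negative clauses, making $z$ exclude some hidden atoms gives odds $\prod(1+f)$ against $z$, where $f$ ranges over their odds. If there are two hidden atoms that also exclude each other, these odds are $1+f+f'$. With implications, a hidden atom implying $z$ multiplies the odds of $z$ by $(1+f)/(1+\gamma f)$. Implications in both directions multiply them by $(\gamma+f)/(1+\gamma f)$.

Use one component of each kind for every pair $f_i,f_i'$, and one of the first kind for the three odds $f_i,f_j,f_k$ of every clause. Generate independent observed bits with the biases that arise when $\{f_i,f_i'\}=\{1,2\}$ and each clause has odds $2,1,1$ in some order. These biases do not depend on the order. If the instance is satisfiable, the data are legitimate.

For small constants $\gamma$ and $\varepsilon$, the components of the first kind bound all learned $f_i,f_i'$ by $7$. With either gadget, the learned odds then satisfy

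$$(1+f_i)(1+f_i')=6,\qquad f_if_i'=2,\qquad(1+f_i)(1+f_j)(1+f_k)=12$$

up to $O(\gamma+\varepsilon)$. The first two equations put $f_i$ near $1$ or $2$. By the third, setting $i$ true when $f_i$ is near $2$ solves the instance. □

## 6 Related work

We know of no earlier classification by constraint language of parameter learning from i.i.d. samples. The nearest classifications concern inference. Bulatov et al. (2013) treat approximate counting with unary weights over the Boolean domain, and Chen et al. (2015) treat all finite domains. We use the tractability theorem of the latter. Our notion of implementation adapts the strict implementations of Khanna et al. (2001).

Singh and Vishnoi (2014) relate maximum entropy computation to counting. Bresler et al. (2014) and Montanari (2015) prove that recovering parameters from mean statistics is hard. Their learners receive expectations in place of samples. The difference matters: the hardness result of Bresler et al. concerns independent sets, which Proposition 2 learns from samples. For strictly positive factor graphs of bounded degree, Abbeel et al. (2006) learn from samples without inference.

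Boolean CBPMs with singleton classes are also studied as *truncated product distributions*. Fotakis et al. (2020) give efficient algorithms under a fatness condition, which requires that each coordinate can often be flipped, and prove lower bounds under limited access to the truncation set. Chauhan and Panageas (2026) improve the sample bounds and generalize fatness through influence. Galanis et al. (2024) learn constrained models from one sample. Proposition 2 uses local estimates of a similar kind, but allows coordinates that are almost never flippable. Our lower bounds hold although *KB* is given explicitly.

Concealing a hard instance in a region that samples do not reach is a technique from hardness of testing (Bogdanov et al. 2008; Bezáková et al. 2020). A learner can simply suppress one such region, which is why Lemma 4 balances two. Lemma 5 is an approximate counting analogue of the theorem that self-reducible P-selective sets are in P (Selman 1979; Buhrman et al. 1993). The protocol in Proposition 3 is due to Feige et al. (1994).

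## 7 Conclusion

We have classified polynomial-time parameter learning for CBPMs over all finite constraint languages with lists, assuming that #BIS has no FPRAS. The learnable languages are the weakly log-modular ones, where $P(KB)$ is easy to compute, and the unate ones, where it is not needed. For Boolean atoms, learning is equivalent to approximate inference outside the unate case, and hidden atoms leave only product type unless NP = RP.

The reduction from #BIS uses shared parameters. With singleton classes, our results settle every Boolean language except those in case 2 of Theorem 2, whose complexity remains open. It is also open how the boundary changes when lists are forbidden, or when the learner may output a hypothesis that is not a CBPM on the given knowledge base.
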